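# Australian-style lockdowns are asymptotically optimal for scarcely tested SIR and near-critical branching epidemics

Claude

*Autonomous unpublished manuscript*

## Abstract

During the COVID-19 pandemic, Australia answered a handful of detected cases with immediate lockdowns. Bisiacco and Pillonetto connected this practice with sliding-mode control and left its optimality undecided. We study that question when infections are random, are imported from outside, and are reported only with a small probability $p$. Depletion of susceptibles is neglected. The aim is to minimize the long-run share of time in lockdown over all strategies that use the reports and keep the mean prevalence finite.

For the SIR model, with any reproduction numbers $0<R_L<1<R_F$ in lockdown and in freedom, we solve this problem asymptotically as $p\to0$. Compared with sliding mode, the optimal ratio of freedom to lockdown is multiplied by $1+G(\nu)/\log(1/p)$, up to an error that we bound. Here $G$ is an explicit function of the importation rate $\nu$, and the estimate is uniform over bounded $\nu$. The optimum is attained asymptotically by a lockdown of fixed length, set after a number of reports that grows slowly with $1/p$. Strategies that reopen within a fixed time of the last report gain only $O(\sqrt p)$. The formula and the optimality of the law extend to general compartmental models with superspreading, including SEIR, SAIR and SEAIR, in the limit where $R_L$ and $R_F$ first tend to one.

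## 1. Introduction

A government that contains an epidemic by lockdowns must decide when to start and end each of them. During COVID-19, many countries waited for high case numbers and reopened while the virus was still circulating. Australia closed whole cities after a few positive tests. The argument for this approach was that it would leave more days of normal life in the long run.

Bisiacco and Pillonetto (2021) described the Australian strategy as a sliding-mode law that holds the number of infected near a target $I_0$. They studied its convergence in deterministic models, and noted that their analysis does not show the strategy to be the best one. In fact, ideal sliding makes the average reproduction number equal to one. The share of time in lockdown is then the same for a small target as for a large one.

Two features of a small outbreak are absent from that description. Chains of infection may die out by chance, and most cases are never seen. Once both are included, scheduling lockdowns becomes a partially observed control problem over an infinite horizon, in which a strategy may use the whole history of reports.

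In this paper we solve that problem in the limit of scarce testing. We bound the performance of every strategy, and show that a two-parameter law of the Australian type meets the bound. This gives a formula for the lockdown's duration. We also show that the lockdown has to continue long after the reports have stopped. For SIR the results cover lockdowns of any severity and arbitrarily rare importations. For models with several infected classes, the bound and the optimality of the law are proved in a near-critical limit.

The closest earlier work is Plank (2022), which uses a branching process to choose the outbreak size that should trigger strict measures, so as to minimize their expected duration. Bittihn et al. (2021) found by simulation that local triggers reduce restrictions through stochastic effects. Papageorgiou and Economou (2026) evaluate given two-threshold policies in a fully observed SIR chain, and Adu-Boahen et al. (2026) study when elimination is feasible under importation and limited resources. Control under partial information is treated by numerical approximation in Mbouandi Njiasse et al. (2025). Pugliese Carratelli et al. (2025) find constant interventions optimal when costs scale with the number of infections. Here a day of lockdown has the same cost at any prevalence. To our knowledge, no earlier result bounds the long-run lockdown time of all report-based strategies and gives a law that matches the bound.

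Several tools used below are classical:

- the Poisson representation of birth–death processes (Gardiner and Chaturvedi, 1977);
- explicit filters for point processes with diffusive intensity (Boel and Beneš, 1980);
- bounds obtained by granting extra information (Brown et al., 2010);
- diffusion limits of multitype branching processes (Joffe and Métivier, 1986).

The main new ingredient is a potential on the filter's state. It measures how much can still be gained from chance extinction, and it can be renewed only by spending time in lockdown.

Section 2 presents the models and the control law. Section 3 states and discusses the results. All proofs are in the Appendix, after the Conclusions.

## 2. Epidemic modeling and control

The susceptible fraction is taken to be constant, so the epidemic is a branching process with immigration. There are $d$ infected classes, whose sizes form the vector $\mathbf x(t)\in\mathbb N^d$, with $\mathbf x(0)=0$. A person in class $i$ moves to class $j$ at rate $q_{ij}$ and is removed at rate $q_{i0}$. Transmission events occur at rate

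$$
R(t)\,\frac{\mathbf a\cdot\mathbf x(t)+\nu}{\mathbb E J}.
$$

Each event adds an independent number $J$ of people to class 1, where $J$ is a bounded random positive integer. Values $J>1$ describe superspreading.

The infectivities $a_i\ge0$ are normalized so that their expected integral over the course of one infection is one. Thus $R(t)$ is the reproduction number. It equals $R_F>1$ during freedom and $R_L\in(0,1)$ during lockdown. The constant $\nu>0$ is the infection pressure from outside, which a lockdown reduces in the same proportion as other contacts.

We assume that every class can be reached from class 1. We also assume that every class leads to removal and to a class with $a_i>0$, possibly itself. This covers the stochastic versions of SEIR, SAIR and SEAIR. The *SIR model* is the case $d=1$, $J=1$. With the mean infectious period as time unit, its transitions are

$$
I\to I+1\ \text{ at rate } R(t)(I+\nu),\qquad I\to I-1\ \text{ at rate } I. \tag{1}
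$$

Each removal is *reported* with probability $p$, independently of everything else. A *strategy* selects $R(t)$ as a measurable function of $t$ and of the earlier report times. It is *admissible* if

$$
\limsup_{S\to\infty}\frac1S\int_0^S\mathbb E|\mathbf x(t)|\,dt<\infty .
$$

Let $\mathbf 1_L(t)$ be the indicator of lockdown. The *lockdown share* of a strategy is

$$
\theta=\limsup_{S\to\infty}\frac1S\,\mathbb E\int_0^S\mathbf 1_L(t)\,dt .
$$

Ideal sliding makes $R(t)$ average to one, so it gives $(1-R_L)/(R_F-1)$ days of freedom per day of lockdown. We define the *collective gain* of a strategy as the relative increase of this ratio:

$$
\Gamma=\frac{R_F-1}{1-R_L}\cdot\frac{1-\theta}{\theta}-1. \tag{2}
$$

The supremum of $\Gamma$ over admissible strategies is denoted by $\Gamma^*$, and the corresponding infimum of $\theta$ by $\theta^*$.

The Australian strategy is formalized with an integer $K\ge1$ and a duration $\tau>0$.

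> **Control law**
>
> - Start in freedom. Set a lockdown as soon as $K$ cases have been reported during the current period of freedom.
> - Lift the lockdown after exactly $\tau$ time units, whatever is reported meanwhile.

## 3. Results

### 3.1 Main theoretical findings

Let $\psi$ be the digamma function and $P_\lambda$ a Poisson variable of mean $\lambda$. For $\alpha>0$ define

$$
H(\lambda)=\mathbb E\,\psi(\alpha+P_\lambda),\qquad G(\alpha,\lambda)=\log\lambda-H(\lambda),\qquad G(\alpha)=\sup_{\lambda>0}G(\alpha,\lambda).
$$

Proposition 3 gives the following facts. For $\alpha<1$ the supremum is positive and is attained at the unique positive root $\lambda^*$ of

$$
(1-\alpha)\sum_{n\ge1}\frac{\lambda^n}{n!\,(n-1+\alpha)}=1. \tag{3}
$$

As $\alpha\to0$ one has $G(\alpha)\sim1/\alpha$. For $\alpha\ge1$ one has $G(\alpha)=0$, and we set $\lambda^*=\infty$.

Each theorem below specifies positive parameters $\alpha,\kappa,r,\rho,b_F,b_L$. Given these, put $\Lambda=\log(1/\kappa)$, and let $\hat\lambda$ be the point of $[1/\Lambda,\Lambda]$ closest to $\lambda^*$. The duration of the lockdown is

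$$
\tau=\frac1\rho\,\log\frac{rK/(\kappa\hat\lambda)+b_L/\rho}{b_F/r+b_L/\rho}. \tag{4}
$$

**Theorem 1 [Optimal control of the SIR model].** *Fix $0<R_L<1<R_F$ and $\bar\nu>0$. In model (1) set*

$$
\alpha=\nu,\quad\kappa=p,\quad r=R_F-1,\quad\rho=1-R_L,\quad b_F=R_F,\quad b_L=R_L .
$$

*There are constants $C,p_0>0$ such that the following hold for all $0<p\le p_0$ and $0<\nu\le\bar\nu$.*

*(i) Every admissible strategy satisfies*

$$
\Gamma\le\frac{G(\nu)}{\Lambda}+\frac{C\log\Lambda}{\nu\Lambda^2}.
$$

*(ii) For every integer $1\le K\le\Lambda+1$, the control law with duration (4) is admissible and satisfies*

$$
\Gamma\ge\frac{G(\nu)-1/K}{\Lambda}-\frac{C\log\Lambda}{\nu\Lambda^2}.
$$

*(iii) Suppose an admissible strategy spends at most $t_0$ time units in lockdown within any interval free of reports. Then*

$$
\Gamma\le\frac C\nu\sqrt{p\,e^{\rho t_0}} .
$$

With $K=\lceil\Lambda\rceil$, parts (i) and (ii) give

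$$
\Gamma^*=\frac{G(\nu)}\Lambda+O\!\left(\frac{\log\Lambda}{\nu\Lambda^2}\right).
$$

Since $1/\nu\le C(1+G(\nu))$, it follows that, uniformly in $0<\nu\le\bar\nu$,

$$
\theta^*=\left(1+O\Big(\frac{\log\Lambda}{\Lambda}\Big)\right)\frac{r}{r+\rho+\rho\,G(\nu)/\Lambda}. \tag{5}
$$

For the general model, let $T_g$ be the mean generation time. Let $\sigma^2$ be the variance of the number of people infected by one case when $R\equiv1$.

**Theorem 2 [General compartmental models near criticality].** *Fix any model of Section 2 and numbers $\nu,r,\rho>0$. For $\eta,\kappa>0$ set*

$$
R_F=1+\eta r,\quad R_L=1-\eta\rho,\quad p=\frac{2\kappa\eta^2}{\sigma^2},\quad \alpha=\frac{2\nu T_g}{\sigma^2},\quad b_F=b_L=1 .
$$

*There are constants $C,\kappa_0>0$ such that, for each fixed $\kappa\le\kappa_0$,*

$$
\limsup_{\eta\to0}\left|\Gamma^*-\frac{G(\alpha)}\Lambda\right|\le\frac{C\log\Lambda}{\Lambda^2}.
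$$

*The control law with $K=\lceil\Lambda\rceil$ and lockdowns of length $T_g\tau/\eta$ is admissible for small $\eta$, and its gain satisfies the same estimate.*

### 3.2 Tuning the control law

In the SIR model, about $rK/p$ people are infected when the $K$-th report arrives. By the survival formula of Kendall (1948), duration (4) leaves on average $\hat\lambda$ of them with chains that would survive forever if no further lockdown followed. Approximate numerical values are:

| $\alpha$ | 0.1 | 0.25 | 0.5 |
|---|---|---|---|
| $\lambda^*$ | 0.11 | 0.32 | 0.85 |
| $G(\alpha)$ | 7.17 | 1.96 | 0.49 |

The optimal lockdown therefore accepts some risk of failure. For large $K$ and small $p$, it eliminates the existing chains with probability close to $e^{-\lambda^*}$. This is about $0.9$ for $\alpha=0.1$ and $0.43$ for $\alpha=0.5$.

Small triggers are also effective. By Theorem 1(ii), reacting to $K$ reports lowers the constant $G$ by at most $1/K$.

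### 3.3 Final remarks on the results

- Formula (5) covers the whole range of rare importations. The optimal share is close to the sliding-mode value $r/(r+\rho)$ when $\nu\Lambda$ is large. It is asymptotic to $r\nu\Lambda/\rho$ when $\nu\Lambda\to0$.
- Fix $\nu<1$. By Theorem 1(iii), a strategy that keeps a fixed fraction of the optimal gain needs $\rho t_0\ge\Lambda-2\log\Lambda-O(1)$. To leading order this is the duration (4). A law that reopens after a report-free window of fixed length gains only $O(\sqrt p)$.
- In Theorem 2 the model enters the constant $G$ only through $\alpha=2\nu T_g/\sigma^2$. Superspreading thus acts like a reduction of importations. The value $\alpha=1$, at which $G$ vanishes, is the classical boundary at which the diffusion (6) below stops reaching zero (Feller, 1951).
- Severe lockdowns in models with a latent period are not covered. There the length of a cycle changes even the deterministic growth rate (Hindes et al., 2021), and this effect vanishes in the limit of Theorem 2. We have also not computed the constants $C$, so the theorems give no numerical guarantee at a specified $p$.

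## Conclusions

When few infections are detected, a fixed-length lockdown triggered by a small number of reports asymptotically minimizes the time spent in lockdown. We proved this for the branching SIR model, and for general compartmental models near criticality. No more elaborate use of the case history improves the leading term of the gain. That term decreases only logarithmically with the detection probability, and it is large when importations are rare.

## 4. Appendix

### 4.1 SIR control

Both theorems are obtained from one auxiliary model. Its state $X\ge0$ solves

$$
dX=(b\alpha+uX)\,dt+\sqrt{2bX}\,d\beta_t, \tag{6}
$$

where $\beta$ is a Brownian motion. The pair $(b,u)$ equals $(b_F,r)$ in freedom and $(b_L,-\rho)$ in lockdown. Reports arrive with intensity $\kappa X$ and do not change $X$. Strategies, admissibility and $\theta$ are defined as before, and $\Gamma=r(1-\theta)/(\rho\theta)-1$.

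In this subsection $0<\alpha\le\bar\alpha$ and $\kappa$ is small. The constants $C$, and the required smallness of $\kappa$, depend only on $r,\rho,b_F,b_L,\bar\alpha$.

**Proposition 1 [Exact reduction].** *Take the parameters of Theorem 1 and $X(0)=0$. Under any strategy, the reports have the same law in (1) and (6), and $\mathbb EI(t)=\mathbb EX(t)$.*

**Proof.** Let $\mathcal K(x,\cdot)$ be the Poisson law of mean $x$. Fix a deterministic schedule. In each model, consider the transition kernel restricted to the event that no report occurs.

In (1) this kernel maps the function $(1-s_0)^n$ to $c(1-s)^n$. In (6) it maps $e^{-s_0x}$ to $ce^{-sx}$. Substitution in the two backward equations gives the same system,

$$
\dot s=(R-1)s-Rs^2+p,\qquad \dot c=-R\nu s\,c,
$$

in reversed time, started from $(s_0,1)$. Since $\mathcal K$ maps $(1-s)^n$ to $e^{-sx}$, it intertwines the two no-report kernels.

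A report acts on functions by $h(n)\mapsto pn\,h(n-1)$ in (1), and by multiplication by $px$ in (6). These are also intertwined, because $\mathbb E[P_xh(P_x-1)]=x\,\mathbb Eh(P_x)$.

Once the report times are specified, a strategy gives a deterministic schedule. The joint density of those times and the final state is then an alternating product of the two kinds of kernel. Hence the reports and $I(t)$ have the same joint law as the reports and a Poisson variable of mean $X(t)$. ∎

Let $\Pi(m,B)$ be the law with Laplace transform

$$
(1+Bs)^{-\alpha}\exp\!\Big(-\frac{ms}{1+Bs}\Big).
$$

For $B=0$ it is the point mass at $m$. For $B>0$ it is the law of $B$ times a gamma variable of shape $\alpha+P_{m/B}$. Its mean logarithm is therefore $\log B+H(m/B)$.

**Proposition 2 [Conditional law between reports].** *Take a deterministic schedule and $X(0)=x$. Given no report up to time $t$, the law of $X(t)$ is $\Pi(m(t),B(t))$, where*

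$$
\dot B=b+uB-\kappa B^2,\qquad \dot m=(u-2\kappa B)m,\qquad (m(0),B(0))=(x,0). \tag{7}
$$

*Setting $\kappa=0$ in (7) gives the unconditional law.*

**Proof.** The function $\varphi(t,s)=\mathbb E\exp\big(-sX(t)-\kappa\int_0^tX\big)$ solves

$$
\partial_t\varphi=-b\alpha s\varphi+(us-bs^2+\kappa)\,\partial_s\varphi .
$$

It is determined by its initial value along characteristics. Substitution shows that the transform of $\Pi(m,B)$, multiplied by $\exp\big(-\kappa\int_0^t(m+\alpha B)\big)$, solves the same problem. ∎

Define

$$
D(\lambda)=\lambda H'(\lambda)-1=-\lambda\,\partial_\lambda G(\alpha,\lambda),\qquad \Psi(\lambda)=\int_0^\lambda D_+(s)\,\frac{ds}s ,
$$

where $D_+=\max(D,0)$.

**Proposition 3 [Properties of $G$].** *The facts stated around (3) hold, and $H$ is increasing and concave. Moreover,*

$$
\Psi(\infty)=G(\alpha)\le\frac1\alpha,\qquad D_+(\lambda)\le\frac2\alpha\min\Big(\lambda,\frac1\lambda\Big),\qquad \Psi(\lambda)\le\frac2\alpha\min(\lambda,1), \tag{8}
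$$

*and $G(\alpha,\hat\lambda)\ge G(\alpha)-C/(\alpha\Lambda)$.*

**Proof.** We have $H'(\lambda)=\mathbb E[1/(\alpha+P_\lambda)]$, which is positive, decreasing and at most $1/\alpha$. Hence

$$
D(\lambda)=-e^{-\lambda}+(1-\alpha)\,\mathbb E\Big[\frac{\mathbf 1_{\{P_\lambda\ge1\}}}{P_\lambda-1+\alpha}\Big].
$$

From $\psi(t)=\log t+O(1/t)$ and Poisson concentration, $G(\alpha,\lambda)\to0$ as $\lambda\to\infty$.

If $\alpha\ge1$, then $D<0$, so $G(\alpha,\cdot)$ increases to zero. If $\alpha<1$, then $e^\lambda D(\lambda)$ increases from $-1$ to $\infty$ and vanishes at the root of (3). So $G(\alpha,\cdot)$ increases up to $\lambda^*$ and then decreases to zero. In both cases $\Psi(\infty)=G(\alpha)$.

The recurrence for $\psi$ gives $G(\alpha,\lambda)=G(\alpha+1,\lambda)+H'(\lambda)\le1/\alpha$. For fixed $\lambda$, we have $\alpha G(\alpha,\lambda)\to e^{-\lambda}$ as $\alpha\to0$. Therefore $\alpha G(\alpha)\to1$.

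For $n\ge1$ we have $n-1+\alpha\ge\min(\alpha,1)(n+1)/2$. Also

$$
\mathbb E\big[\mathbf 1_{\{P_\lambda\ge1\}}/(P_\lambda+1)\big]\le\min(\lambda,1/\lambda).
$$

These two inequalities give the rest of (8), and also $|D(\lambda)|\le C/(\alpha\lambda)$. The last claim follows from this bound on $|D|$ when $\lambda^*>\Lambda$, and from $H'\le1/\alpha$ when $\lambda^*<1/\Lambda$. ∎

From now on put $c=b_F/r$ and $f(x)=\log(1+x/(2c))$. The generator $\mathcal L$ of (6) satisfies

$$
\mathcal Lf\ge\frac r2\cdot\frac{2c\alpha+x}{2c+x}\ \text{ in freedom},\qquad \mathcal Lf\ge-C\ \text{ in lockdown}. \tag{9}
$$

The next proposition is the core of the paper.

**Proposition 4 [A bound for every strategy].** *There are numbers*

$$
0<\delta\le g\le\frac{G(\alpha)}\Lambda+\frac{C\log\Lambda}{\alpha\Lambda^2}
$$

*such that, for every strategy, every initial state $x\ge0$ and every $S\ge1$,*

$$
\mathbb E\int_0^S(u-g\rho\mathbf 1_L)\,dt\le(1+\delta)\,\mathbb E\log\frac{1+X(S)}{1+x}+C_1. \tag{10}
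$$

*The constant $C_1$ may depend on all the parameters, but not on the strategy, $x$ or $S$. For the strategies of Theorem 1(iii), inequality (10) holds with some $0<\delta\le g\le C\sqrt{\kappa e^{\rho t_0}}/\alpha$, and $C_1$ may also depend on $t_0$.*

**Proof.**

**Step 1 [Extra information].** Enlarge the observations by revealing $X$ at each report. Write $\mathbb E_t$ for the conditional expectation given the enlarged history.

Between reports the schedule is determined by the past. By Proposition 2 and the strong Markov property, the conditional law of $X(t)$ is $\Pi(m,B)$. The pair $(m,B)$ follows (7) and is reset to $(X,0)$ at each report.

The *drift* of a function $F(m,B)$ is thus its derivative along (7) plus the jump term

$$
\kappa\,\mathbb E_t\big[X\,(F(X,0)-F(m,B))\big].
$$

Put

$$
\lambda=\frac mB,\qquad \ell=m+B,\qquad \omega=\mathbb E_t\frac X{1+X}.
$$

From (7),

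$$
\dot\lambda=-\lambda\Big(\frac bB+\kappa B\Big),\qquad \dot\ell\ge u\ell-\kappa\ell^2. \tag{11}
$$

Suppose $\ell\ge1$. Then $m/(1+B)\ge\lambda/(\lambda+2)$, so

$$
\omega\ge\tfrac12\big(1-\mathbb E_te^{-X}\big)\ge\tfrac12\big(1-e^{-\lambda/(\lambda+2)}\big)\ge\min(\lambda,1)/C .
$$

Using $1/B=(1+\lambda)/\ell$ and (8), we obtain

$$
\frac bB\,D_+(\lambda)\le\frac{C\omega}{\alpha\ell},\qquad \Psi(\lambda)\le\frac{C\omega}\alpha\qquad\text{whenever }\ell\ge1. \tag{12}
$$

**Step 2 [Drift of the mean logarithm].** Let $U=\mathbb E_t\log X=\log B+H(\lambda)$.

Tilting $\Pi(m,B)$ by $e^{-\varepsilon x}$ produces $\Pi\big(m/(1+\varepsilon B)^2,\,B/(1+\varepsilon B)\big)$. So the terms of (7) that contain $\kappa$ tilt the law at rate $\kappa$. They contribute $-\kappa\operatorname{Cov}_t(X,\log X)$ to $\dot U$, which cancels the jump term exactly. The remaining terms give

$$
\operatorname{drift}U=u-\frac bB\,D(\lambda). \tag{13}
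$$

**Step 3 [The potential].** Set

$$
\ell_-=\Lambda^2,\qquad \ell_+=\frac1{\kappa\Lambda^2},\qquad \Lambda'=\log\frac{\ell_+}{\ell_-}=\Lambda-4\log\Lambda .
$$

Let $k(\ell)$ equal $1$ for $\ell\le\ell_-$, equal $0$ for $\ell\ge\ell_+$, and be affine in $\log\ell$ in between. The function $-\Psi(\lambda)k(\ell)$ takes the value $-G(\alpha)k(X)$ just after a report. Its drift has three parts.

- By (11), the variation of $\lambda$ contributes at least $k(\ell)\,(b/B)\,D_+(\lambda)$.
- The variation of $\ell$ contributes $\Psi(\lambda)\dot\ell/(\ell\Lambda')$ if $\ell_-<\ell<\ell_+$, and zero at almost all other times. By (11) and (12), this is at least $-G(\alpha)\rho\mathbf 1_L/\Lambda'-C\kappa\ell_+\omega/\alpha$.
- The jumps contribute at least $-\kappa G(\alpha)\,\mathbb E_t[X\mathbf 1_{\{X\le\ell_+\}}]$, which is at least $-\kappa(1+\ell_+)\omega/\alpha$.

Adding the first part to (13) leaves a loss of at most $(1-k(\ell))(b/B)D_+(\lambda)$. This vanishes for $\ell\le\ell_-$, so by (12) it is at most $C\omega/(\alpha\ell_-)$. Altogether,

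$$
\operatorname{drift}\big(U-\Psi(\lambda)k(\ell)\big)\ge u-\frac{G(\alpha)}{\Lambda'}\,\rho\mathbf 1_L-\frac{C\omega}{\alpha\Lambda^2}. \tag{14}
$$

**Step 4 [Absorbing the error].** By (9), the drift of $\mathbb E_tf(X)$ is $\mathbb E_t\mathcal Lf\ge\omega/C-C\mathbf 1_L$. Define

$$
W=U-\Psi(\lambda)k(\ell)+\delta\,\mathbb E_tf(X),
$$

with $\delta$ a sufficiently large constant multiple of $1/(\alpha\Lambda^2)$. Then

$$
\operatorname{drift}W\ge u-g\rho\mathbf 1_L,\qquad g=\frac{G(\alpha)}{\Lambda'}+C\delta,
$$

where we may take $C\ge1$. Since $G(\alpha)\le1/\alpha$, this $g$ obeys the stated bound.

**Step 5 [Integration].** Integrate the drift inequality over each interval between reports, up to time $S$ or the $n$-th report, whichever comes first. We have

$$
W\le(1+\delta)\,\mathbb E_t\log(1+X)+C_1 .
$$

The supremum of the right side over $[0,S]$ is integrable, by Doob's inequality and the moment bounds for (6). So Fatou's lemma allows $n\to\infty$.

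If $x\ge1$, then $W(0)\ge(1+\delta)\log(1+x)-C_1$, and (10) follows.

If $x<1$, start the integration at $\min(t_1,1)$, where $t_1$ is the first report time. The omitted integral is at most $r$. If $t_1>1$, then $W(1)\ge\log B(1)+\psi(\alpha)-G(\alpha)\ge-C_1$. If $t_1\le1$, then $W(t_1)\ge\log X(t_1)-G(\alpha)$, and the negative part of the logarithm satisfies

$$
\mathbb E\big[(\log X(t_1))_-\,;\,t_1\le1\big]\le\kappa\int_0^1\mathbb E\big[X(\log X)_-\big]\,dt\le\kappa .
$$

Hence $\mathbb EW(\min(t_1,1))\ge-C_1$, and (10) follows again.

**Step 6 [Strategies that reopen early].** Put $\xi=\sqrt{\kappa e^{\rho t_0}}$. If $\xi$ exceeds a fixed small constant, the claim follows from the first part, where $g\le C/\alpha$.

Otherwise, let $x'$ be the last revealed value, or the initial state before the first report. In Step 3 replace $k(\ell)$ by the indicator of $\{x'<\xi/\kappa\}$. The jumps now contribute at least $-C\xi\omega/\alpha$.

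If $x'<\xi/\kappa$, the variation of $\lambda$ compensates the whole loss in (13).

If $x'\ge\xi/\kappa$, we use the inequality $\frac d{dt}\ell^{-1}\le-u\ell^{-1}+\kappa$, which follows from (11). At most $t_0$ time units have been spent in lockdown since $x'$ was revealed. Therefore

$$
\frac1\ell\le e^{\rho t_0}\Big(\frac1{x'}+\frac\kappa r+\frac\kappa\rho\Big)\le C\xi\le1 .
$$

By (12), the loss in (13) is at most $C\xi\omega/\alpha$.

In both cases the right side of (14) is replaced by $u-C\xi\omega/\alpha$. Steps 4 and 5 then apply with $\delta$ and $g$ of order $\xi/\alpha$. ∎

**Proposition 5 [Performance of the control law].** *In model (6), for $1\le K\le\Lambda+1$, the control law with duration (4) is admissible and*

$$
\Gamma\ge\frac{G(\alpha)-1/K}\Lambda-\frac{C\log\Lambda}{\alpha\Lambda^2}.
$$

**Proof.** Put $M=rK/\kappa$ and $c_\tau=c+b_L(1-e^{-\rho\tau})/\rho$. Equation (4) says that

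$$
Me^{-\rho\tau}=\hat\lambda\,c_\tau .
$$

In particular $\rho\tau=\Lambda+O(\log\Lambda)$.

Let $y_j$ be the state at the start of the $j$-th lockdown, and $\mathcal F_j$ the full history at that time. Let $\zeta_j$ be the length of the freedom period that follows this lockdown. We write $\zeta$ for the length of a generic freedom period.

**Step 1 [Mean level at the trigger].** Start a freedom period at $x$. The reports have compensator $\kappa\int X$, so $\kappa\,\mathbb E\int_0^\zeta X\,dt\le K$. By (6),

$$
\mathbb EX(\zeta\wedge t)\le x+M+b_F\alpha\,\mathbb E(\zeta\wedge t).
$$

For $x=0$, inequality (9) and the concavity of $f$ give

$$
\tfrac r2\min(\alpha,1)\,\mathbb E(\zeta\wedge t)\le f\big(M+b_F\alpha\,\mathbb E(\zeta\wedge t)\big).
$$

Since $f$ grows logarithmically, $\alpha\,\mathbb E\zeta\le C\log M$. A larger initial state only adds reports, by the branching property. Hence

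$$
\mathbb E\zeta\le C\alpha^{-1}\log M\quad\text{from every initial state}. \tag{15}
$$

A lockdown that starts at $y$ ends at a mean level of at most $ye^{-\rho\tau}+C$. Consequently

$$
\mathbb E[y_{j+1}\mid\mathcal F_j]\le M+C\log M+qy_j,\qquad q=C\hat\lambda/M\le\tfrac12. \tag{16}
$$

Thus $\sup_j\mathbb Ey_j<\infty$, and the expected integral of $X$ over a cycle is bounded. At most $S/\tau+1$ lockdowns start by time $S$, so the law is admissible.

**Step 2 [Length of a freedom period].** Let $\Phi(x)=\log c+H(x/c)$, the mean logarithm of $\Pi(x,c)$. Mixing $\Pi(x,c)$ over $x\sim\Pi(m,B)$ gives $\Pi(m,B+c)$, as the transforms show.

In freedom, (7) with $\kappa=0$ gives $m=xe^{rt}$ and $B+c=ce^{rt}$. Hence $\Phi(X(t))-rt$ is a martingale. As $\Phi$ is bounded below, Fatou's lemma yields

$$
r\,\mathbb E\zeta\ge\mathbb E\Phi(X(\zeta))-\Phi(x).
$$

By the same mixing formula, the mean of $\Phi$ at the end of a lockdown started at $y$ is $\log c_\tau+H(\hat\lambda y/M)$.

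It remains to bound $\mathbb E\Phi(X(\zeta))$ from below. Let $N(t)$ count the reports. For $0\le s\le1/c$, the process

$$
e^{-sX(t)}\big(1+s(r-b_Fs)/\kappa\big)^{N(t)}
$$

has drift equal to $-sb_F\alpha$ times itself, so it is a supermartingale. Stop it at $\zeta$ and replace $s$ by $s/(1+cs)$. With $M_1=r/\kappa$, this gives

$$
L(s):=\mathbb E\exp\Big(-\frac{sX(\zeta)}{1+cs}\Big)\le\Big(1+\frac{M_1s}{(1+cs)^2}\Big)^{-K}\qquad(s\ge0).
$$

The derivative of $(1+a)^{-K}$ with respect to $\log a$ has modulus at most $1/(1+a)$. So for $s\le1/c$,

$$
L(s)\le(1+M_1s)^{-K}+\frac{2cs}{1+M_1s/4}.
$$

For $s>1/c$ we use $L(s)\le L(1/c)\le4c/M_1$. The identity $\log y=\int_0^\infty(e^{-s}-e^{-sy})\,ds/s$ now gives

$$
\begin{aligned}
\mathbb E\Phi(X(\zeta))&=\int_0^\infty\big(e^{-s}-(1+cs)^{-\alpha}L(s)\big)\frac{ds}s\\
&\ge\int_0^\infty\big(e^{-s}-(1+M_1s)^{-K}\big)\frac{ds}s-C\kappa\Big(\Lambda+\frac1\alpha\Big).
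\end{aligned}
$$

The last integral equals $\log M_1+\psi(K)$, which is at least $\log M-1/K$. Since $\log M-\log c_\tau=\rho\tau+\log\hat\lambda$, we conclude that

$$
\mathbb E[\zeta_j\mid\mathcal F_j]\ge Z(y_j),\qquad rZ(y):=\rho\tau+\log\hat\lambda-H\Big(\frac{\hat\lambda y}M\Big)-\frac1K-\frac C{\alpha\Lambda}. \tag{17}
$$

**Step 3 [The long-run share].** This step uses only (15)–(17). Put

$$
\bar y=\frac{M+C\log M}{1-q}=M\big(1+O(\kappa\Lambda)\big).
$$

Inequality (16) reads $\mathbb E[y_j-y_{j+1}\mid\mathcal F_j]\ge(1-q)(y_j-\bar y)$. The function $Z$ is convex and decreasing. With $c_1=-Z'(\bar y)/(1-q)>0$, its tangent at $\bar y$ gives

$$
\mathbb E\big[\zeta_j+c_1(y_j-y_{j+1})\mid\mathcal F_j\big]\ge Z(\bar y).
$$

Let $n(S)$ be the number of lockdowns started by time $S$. It is bounded, and $\{n(S)\ge j\}\in\mathcal F_j$. Summing over $j\le n(S)$,

$$
\big(\tau+Z(\bar y)\big)\,\mathbb En(S)\le\mathbb E\sum_{j\le n(S)}(\tau+\zeta_j)+c_1\mathbb Ey_1\le S+O(1)\qquad(S\to\infty).
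$$

The last inequality uses (15) to bound the mean wait from time $S$ to the next trigger.

The time spent in lockdown is at most $\tau n(S)$. Hence $(1-\theta)/\theta\ge Z(\bar y)/\tau$, which is trivially true if $Z(\bar y)\le0$.

By concavity and (8),

$$
H(\hat\lambda\bar y/M)-H(\hat\lambda)\le(\bar y/M-1)\big(1+D(\hat\lambda)\big)\le C\kappa\Lambda/\alpha .
$$

Together with the last claim of Proposition 3, this gives

$$
\Gamma\ge\frac{G(\alpha)-1/K-C/(\alpha\Lambda)}{\rho\tau}.
$$

The numerator is $O(1/\alpha)$ and $\rho\tau=\Lambda+O(\log\Lambda)$, so the claim follows. ∎

**Proof of Theorem 1.** By Proposition 1 we may work in model (6). Part (ii) is Proposition 5.

For an admissible strategy, the inequality $\frac d{dt}\mathbb EX\le C(1+\mathbb EX)$ gives $\mathbb EX(S)=O(S)$. Hence $\mathbb E\log(1+X(S))=o(S)$. Dividing (10) by $S$ and letting $S\to\infty$ yields $r(1-\theta)\le\rho(1+g)\theta$, that is, $\Gamma\le g$. The two bounds on $g$ in Proposition 4 give (i) and (iii). ∎

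### 4.2 Control of SEIR, SAIR, SEAIR and general models

Constants may now depend on the model and on $\alpha$, but not on $\eta$.

Let $v_i$ be the expected remaining integral of infectivity for a person in class $i$. Then $v_1=1$ and all $v_i>0$. Put $v_0=0$ for removed people. Let $T_gw_i$ be the expected time that one case spends in class $i$, and write $\mathbf q=(q_{i0})_i$. Then

$$
\mathbf v\cdot\mathbf w=T_g\,\mathbf a\cdot\mathbf w=T_g\,\mathbf q\cdot\mathbf w=1,\qquad
\sigma^2=T_g\sum_{i\ge1}w_i\sum_{j\ge0}q_{ij}(v_j-v_i)^2+\frac{\mathbb EJ^2}{\mathbb EJ}. \tag{18}
$$

The first term of $\sigma^2$ is the variance of the total infectivity of one case. Indeed, the current value of $v$ plus the infectivity accumulated so far is a martingale, and this term is its expected quadratic variation.

Let $A$ be the matrix of the mean dynamics at $R=1$. It is irreducible with nonnegative off-diagonal entries, and $A\mathbf w=0$, $\mathbf v^TA=0$. By the Perron–Frobenius theorem, its restriction to $\mathbf v^\perp$ is Hurwitz.

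Measure time in units of $T_g/\eta$, and put

$$
R=1+\eta u,\qquad \mathbf y=\frac{2\eta}{\sigma^2}\,\mathbf x,\qquad Y=\mathbf v\cdot\mathbf y,\qquad \mathbf z=\mathbf y-Y\mathbf w .
$$

Note that $|\mathbf z|\le CY$. The process $\mathbf y$ has jumps of size $O(\eta)$, at total rate $O((Y+\eta)/\eta^2)$. Its drift is

$$
A_u\mathbf y+R\alpha\,\mathbf e_1,\qquad A_u=\frac{T_g}\eta A+uT_g\,\mathbf e_1\mathbf a^T .
$$

From (18) we read off three facts.

- The drift of $Y$ is $\alpha+uY+O(|\mathbf z|+\eta)$.
- Its predictable quadratic variation grows at rate $2Y+O(|\mathbf z|+\eta(1+Y))$.
- Reports have intensity $\kappa T_g\,\mathbf q\cdot\mathbf y=\kappa\big(Y+O(|\mathbf z|)\big)$.

Choose a positive definite quadratic form $Q$ on $\mathbf v^\perp$ with $\nabla Q(\mathbf z)\cdot T_gA\mathbf z\le-|\mathbf z|^2$. Taylor's formula gives the following bounds for the generator $\mathcal L_\eta$, under either value of $u$:

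$$
\begin{aligned}
\mathcal L_\eta Q(\mathbf z)&\le-\frac{|\mathbf z|^2}\eta+C(1+Y)^2,&
\mathcal L_\eta\frac{Q(\mathbf z)}{(1+Y)^2}&\le-\frac{|\mathbf z|^2}{\eta(1+Y)^2}+C,\\
\mathcal L_\eta\log(1+Y)&\ge u-C\,\frac{1+|\mathbf z|}{1+Y},&
\mathcal L_\eta\frac1{1+Y}&\le\frac C{1+Y}.
\end{aligned} \tag{19}
$$

**Proposition 6 [Approximation that is uniform over strategies].** *Fix $\kappa$, $S$, $y^*$ and a bounded continuous function $h$. Run the same strategy in the scaled epidemic and in (6), with $b\equiv1$ and $X(0)=Y(0)\le y^*$. Let $F$ be a measurable function of the reports in $[0,S]$ with $|F|\le1$. Then*

$$
\mathbb E\big[F\,h(Y(S))\big]-\mathbb E\big[F\,h(X(S))\big]\to0\qquad(\eta\to0),
$$

*uniformly in $F$, in the strategy and in the initial state.*

**Proof.**

**Step 1 [Deterministic schedules].** Take $\eta_n\to0$, deterministic schedules $u_n$, and initial states with $Y(0)\le y^*$. Along a subsequence, $Y(0)$ converges and $u_n$ converges weakly-* to some $u$ with values in $[-\rho,r]$.

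Gronwall's inequality bounds all moments of $Y$ on $[0,S]$. The first inequality in (19) then gives

$$
\mathbb E|\mathbf z(t)|^2=O\big(e^{-t/(C\eta)}+\eta\big).
$$

By the Aldous–Rebolledo criterion (see Joffe and Métivier, 1986), the processes $Y$ are tight. Their limit points are continuous, since the jumps vanish. By the formulas for the drift and quadratic variation, every limit point solves (6) with the schedule $u$. That equation has a unique solution, so $Y$ converges to it in law. The solutions of (6) with the schedules $u_n$ have the same limit.

**Step 2 [Feedback].** We may assume $0\le h\le1$. Take any sequence of strategies and initial states, and fix $0<t_1<\dots<t_k<S$. For these report times, each strategy gives a deterministic schedule.

In (6), the density of having exactly these reports, weighted by $h(X(S))$, is

$$
j=\mathbb E\Big[h(X(S))\,e^{-\kappa\int_0^SX}\prod_{i\le k}\kappa X(t_i)\Big],
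$$

computed under that schedule.

The corresponding density $j_\eta$ for the epidemic has the same form, with intensity $\kappa T_g\,\mathbf q\cdot\mathbf y(t-)$. Its expectation is taken for a modified process. In that process the removal rates are multiplied by $1-p$, and one removal is forced at each $t_i$. These changes add $O(\eta Y)$ to the drift and $k$ jumps of size $O(\eta)$, so Step 1 still applies.

Fatou's lemma for $j_\eta$ and the moment bounds for $X$ give $(j-j_\eta)_+\to0$ at each $(t_1,\dots,t_k)$. For each $k$ the densities $j$ are uniformly bounded. The mean number of reports in (6) is also uniformly bounded. Therefore

$$
\sum_k\int(j-j_\eta)_+\,dt_1\cdots dt_k\to0 .
$$

The same holds with $1-h$ in place of $h$. In each model the two weighted densities have total mass one together. Hence $\sum_k\int|j-j_\eta|\to0$, which proves the claim. ∎

**Proof of Theorem 2.** The gain (2) equals $r(1-\theta)/(\rho\theta)-1$, as in model (6).

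**Step 1 [Upper bound].** Take $\delta,g,C_1$ from Proposition 4 and fix $S\ge1$. We claim that, for small $\eta$, every strategy and every initial state satisfy

$$
\mathbb E\int_0^S(u-g\rho\mathbf 1_L)\,dt\le(1+\delta)\,\mathbb E\log\frac{1+Y(S)}{1+Y(0)}+C_1+1+\delta. \tag{20}
$$

The last three inequalities in (19), together with the Cauchy–Schwarz inequality, give

$$
\mathbb E\int_0^Su\,dt-\mathbb E\log\frac{1+Y(S)}{1+Y(0)}\le\frac{CSe^{CS}}{1+Y(0)}+CS\sqrt\eta .
$$

Choose $y^*$ so that the right side is at most one when $Y(0)>y^*$ and $\eta$ is small. Since $g\ge\delta$, we have $u-g\rho\mathbf 1_L\le(1+\delta)u$. This proves (20) for $Y(0)>y^*$.

For $Y(0)\le y^*$, truncate $\log(1+\cdot)$ at a high level. The level can be chosen so that $\mathbb E\log(1+X(S))$ decreases by less than $1/2$, uniformly in the strategy. The integral in (20) is a bounded function of the reports. So (20) follows from (10) and Proposition 6.

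Now take an admissible strategy. Apply (20), conditionally on the past, on consecutive intervals of length $S$, and sum. As in the proof of Theorem 1, admissibility makes the final logarithm negligible. Hence

$$
r(1-\theta)-\rho(1+g)\theta\le\frac{C_1+1+\delta}S .
$$

Letting $\eta\to0$ and then $S\to\infty$ gives $\limsup_{\eta\to0}\Gamma^*\le g$.

**Step 2 [The control law].** Keep $\kappa$, and hence $K$, $M$ and $\tau$, fixed. We verify (15)–(17) for the process $Y$, with larger constants, when $\eta$ is small.

*Proof of (15).* Let $S_0$ be four times the right side of (15). By Markov's inequality and Proposition 6, a freedom period started from the empty state lasts longer than $S_0$ with probability at most $1/2$. Additional infected people only add reports, so the same holds from every state. Thus $\zeta$ has a uniform geometric tail in both models, and $\mathbb E\zeta\le2S_0$.

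*Proof of (17).* There is nothing to prove where $Z(y_j)\le0$, so we may assume that $y_j$ is bounded. Truncate $\zeta_j$ using the geometric tail. Then apply Proposition 6 to the schedule consisting of lockdown on $[0,\tau]$ followed by freedom. The loss can be made smaller than $1/\Lambda$, and it is absorbed in the constant in (17).

*Proof of (16).* By (18) and perturbation of a simple eigenvalue, $A_u$ has Perron root $u+O(\eta)$ and left Perron vector $\mathbf v+O(\eta)$. So a lockdown started at level $y$ ends at a mean level of at most $2ye^{-\rho\tau}+C$.

On the complementary spectral subspace, the inverse of $A_r$ is $O(\eta)$. Hence $A_r^{-1}=\mathbf w\mathbf v^T/r+O(\eta)$, and

$$
\mathbf h^T:=rT_g\,\mathbf q^TA_r^{-1}=\mathbf v^T+O(\eta).
$$

In freedom, the drift of $\mathbf h\cdot\mathbf y$ is $r/\kappa$ times the report intensity, plus $O(1)$. Therefore

$$
\mathbb EY(\zeta\wedge t)\le\big(1+O(\eta)\big)\big(Y(0)+M+C\,\mathbb E\zeta\big).
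$$

Letting $t\to\infty$ and using the lockdown estimate gives (16).

*Conclusion.* The left Perron vector of $A_r$ also gives $\mathbb E\int_0^{\zeta\wedge t}Y\le C\,\mathbb EY(\zeta\wedge t)$. So the expected integral of $Y$ over a cycle is bounded, and the law is admissible.

Step 3 of Proposition 5 now applies unchanged. With $K=\lceil\Lambda\rceil$ it gives $\Gamma\ge G(\alpha)/\Lambda-C\log\Lambda/\Lambda^2$ for small $\eta$. Together with the upper bound, this proves the theorem. ∎
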